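# Approximate Nash Equilibria in Bimatrix Games of Fixed Rank up to Diagonal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the columns of $A$ and the rows of $B$ by positive numbers maps the Nash equilibria of a bimatrix game $(A,B)$ bijectively to those of the new game, and it can lower the rank of $A+B$. In this paper, we study what this is worth for approximate equilibria when payoffs lie in $[-1,1]$. For every fixed $k$, we give a polynomial time approximation scheme for well-supported equilibria in games that can be scaled to rank $k$. The scaling need not be supplied, and its factors may be exponentially far apart. We then show that inverse-polynomial approximation is PPAD-complete for $k=2$, even when the scaling is supplied. Thus, unlike games of fixed rank, these games have no fully polynomial scheme unless PPAD is solvable in polynomial time.

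## 1 Introduction

A Nash equilibrium (NE) of a zero-sum game can be found by linear programming, while general bimatrix games appear to be much harder. Finding an $\varepsilon$-NE is PPAD-complete when $\varepsilon$ is inverse-polynomial [7]. For fixed $\varepsilon$ there is a quasipolynomial algorithm [16], which is essentially optimal under the exponential time hypothesis for PPAD [21].

Kannan and Theobald [14] measured the distance from the zero-sum case by the rank of $A+B$. They gave a fully polynomial time approximation scheme (FPTAS) for every fixed rank. Alon et al. [2] gave a polynomial time approximation scheme (PTAS) when $A+B$ has logarithmic rank or logarithmic approximate rank. Exact equilibria can be found in polynomial time at rank one [1]. They are PPAD-hard at rank three [18], and at rank two by a result of Chen and coauthors quoted in [3, Sect. 6.2].

One can also try to lower the rank before solving the game. Heyman and Gupta [13] minimize it over positive affine transformations, which use one scale factor per player. Pi, Heyman and Gupta [19] allow one factor per *strategy*. They pass from $(A,B)$ to $(AD_1,D_2B)$ with $D_1,D_2$ positive diagonal, prove that the equilibria correspond bijectively, and search for a scaling that makes the game nearly zero-sum. Theobald [22] had observed that such scalings can change the rank, and Korzhyk et al. [15] used one to relate security games to zero-sum games.

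This raises a question: *are games that have low rank after diagonal scaling as easy to approximate as games of low rank?* The bijection does not answer it, because it distorts errors. If the scale factors differ by a ratio $\kappa$, then the scaled game may have to be solved to relative accuracy $\varepsilon/\kappa$, and $\kappa$ can be exponential in the input length.

In our work, we answer the question for payoffs in $[-1,1]$. We call the least rank attainable by the transformation of [19] the *scaled rank*.

- For every fixed scaled rank there is a PTAS for well-supported equilibria, whose only input is the game and $\varepsilon$ (Theorem 3). To our knowledge, no PTAS was known for scaled rank two or more, even with the scaling supplied.
- At scaled rank two, inverse-polynomial approximation is PPAD-complete, even with the scaling supplied (Theorem 4). So the FPTAS of [14] does not extend unless PPAD is solvable in polynomial time.

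The idea behind the PTAS is that the scale factors need to be accurate only near a few quantiles of the equilibrium. Elsewhere they can be flattened, which leaves a ratio that depends only on $\varepsilon$. Flattening changes the equilibria, so we obtain the quantiles and the equilibrium together from a fixed point argument.

### 1.1 Notation

A game has payoff matrices $A,B\in\mathbb R^{m\times n}$ and disjoint sets of pure strategies $S_1,S_2$. We put $N=m+n$. The game is *normalized* if its payoffs lie in $[-1,1]$. Inputs are rational, and $L$ is their total bit length.

We write $\Delta_n$ for the probability simplex, $\mathcal D_n$ for the positive diagonal matrices, and $\|X\|_{\max}$ for the largest absolute entry of $X$. The submatrix on rows $I$ and columns $J$ is $X_{I,J}$. For real $y$, let $y_+=\max\{y,0\}$ and $[y]=\min\{y_+,1\}$.

### 1.2 Outline of the paper

Section 2 defines scaled rank. Section 3 gives the approximation scheme when a scaling is known, and Section 4 shows how to find one. Section 5 proves hardness, using a result on circuits that is proved in Appendix A.

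## 2 Preliminaries

### 2.1 Approximate Nash Equilibrium

**Definition 1.** A pair $(\mathbf p,\mathbf q)\in\Delta_m\times\Delta_n$ is an *$\varepsilon$-NE* if neither player can gain more than $\varepsilon$ by deviating. It is an *$\varepsilon$-well-supported NE* ($\varepsilon$-WSNE) if every pure strategy played with positive probability earns within $\varepsilon$ of a best response.

Every $\varepsilon$-WSNE is an $\varepsilon$-NE. If each payoff changes by at most $\zeta$, then an $\varepsilon$-WSNE remains an $(\varepsilon+2\zeta)$-WSNE. We also use the following standard pruning argument; see [7].

**Lemma 1.** *In a normalized game, delete a set of probability at most $\eta<1$ from each mixed strategy and renormalize. Then the payoff of every pure strategy changes by at most $2\eta$. In particular, an $\eta^2$-NE can be converted into a $5\eta$-WSNE in polynomial time.*

*Proof.* Each mixed strategy moves by at most $2\eta$ in $\ell_1$ norm. For the second claim, delete the strategies that earn more than $\eta$ below a best response. By Markov's inequality they have probability at most $\eta$. ∎

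### 2.2 Scaled Rank

**Definition 2.** The *scaled rank* of $(A,B)$ is the minimum of
$$\operatorname{rank}\big(AD_1+D_2B-\mathbf 1_m\mathbf u^{\mathsf T}-\mathbf v\mathbf 1_n^{\mathsf T}\big)$$
over $D_1\in\mathcal D_n$, $D_2\in\mathcal D_m$, $\mathbf u\in\mathbb R^n$ and $\mathbf v\in\mathbb R^m$.

The program LP1 of [19] minimizes the max norm of the same matrix. Its value is zero exactly when the scaled rank is zero.

The bijection of [19] sends a strategy $\tilde{\mathbf q}$ of the scaled game to $\mathbf q=D_1\tilde{\mathbf q}/(\mathbf 1_n^{\mathsf T}D_1\tilde{\mathbf q})$. It therefore divides player 1's payoff differences by $\mathbf 1_n^{\mathsf T}D_1\tilde{\mathbf q}$, which can equal the *smallest* diagonal entry of $D_1$. Lemma 4(a) of [19] divides by the largest scale factor instead. That bound does not hold in general, and we do not use it.

**Definition 3.** An *$r$-weighting* of $(A,B)$ is a positive vector $\mathbf w$ indexed by $S_1\cup S_2$ such that the matrix
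$$R(\mathbf w)=(w_ia_{ij}+w_jb_{ij})_{i\in S_1,\,j\in S_2}$$
has rank at most $r$.

**Lemma 2.** *A game of scaled rank at most $k$ has a $(k+2)$-weighting.*

*Proof.* Take $D_1,D_2$ attaining the minimum. Let the weights of the rows be the diagonal entries of $D_2^{-1}$, and let the weights of the columns be those of $D_1^{-1}$. Then $R(\mathbf w)=D_2^{-1}(AD_1+D_2B)D_1^{-1}$. ∎

### 2.3 A Simple Example: Contests

Suppose that player 1 wins a prize with an arbitrary probability $\omega_{ij}$, and player 2 wins it otherwise. Each player pays a cost for her own action. The value of the prize is positive and depends on the opponent's action, so
$$a_{ij}=\omega_{ij}V_1(j)-C_1(i),\qquad b_{ij}=(1-\omega_{ij})V_2(i)-C_2(j).$$
The matrix $A+B$ can have full rank. However,
$$\frac{a_{ij}}{V_1(j)}+\frac{b_{ij}}{V_2(i)}=1-\frac{C_1(i)}{V_1(j)}-\frac{C_2(j)}{V_2(i)},$$
so every such contest has scaled rank at most two.

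## 3 An Approximation Scheme for a Given Weighting

In this section, we prove the following theorem. The weights enter the running time only through their bit length.

**Theorem 1.** *Given a normalized game, a rational $r$-weighting with $r\ge1$, and $\varepsilon\in(0,1/2]$, one can compute an $\varepsilon$-WSNE in time*
$$N^{O(1/\varepsilon)}\,(r/\varepsilon)^{O(r/\varepsilon^2)}\,L^{O(1)}.$$

Set $T=\lceil17/\varepsilon\rceil$, $\eta=1/T$ and $s=9T+3$. Label the pure strategies of both players by $1,\dots,N$ so that $w_1\ge\dots\ge w_N$. Let $o(e)\in\{1,2\}$ be the owner of label $e$.

If $o(e)\ne o(f)$, let $M_{ef}$ be the payoff to the owner of $e$ when $e$ is played against $f$. Otherwise let $M_{ef}=0$. A strategy pair is a vector $\mathbf z\in\mathbb R^N$ in the product $\Delta$ of the two simplices, and label $e$ earns $(M\mathbf z)_e$. The matrix
$$H_{ef}=w_eM_{ef}+w_fM_{fe}$$
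consists of $R(\mathbf w)$, its transpose, and zeros. Its rank is therefore at most $2r$.

Like $M$, the matrices $K^{\mathbf c},U^{\mathbf c},M^{\mathbf c}$ defined below vanish at $(e,f)$ when $o(e)=o(f)$. Any matrix $X$ with this property describes a bimatrix game and satisfies $\|X\mathbf z\|_\infty\le\|X\|_{\max}$ on $\Delta$.

### 3.1 Flattening the Weights

For $1\le g<N$, *gap* $g$ lies between labels $g$ and $g+1$ and has ratio $\rho_g=w_{g+1}/w_g\le1$. A label $h$ and a gap $g$ are *near* each other if
$$\big(h\le g\text{ and }w_g\ge\eta w_h\big)\quad\text{or}\quad\big(h>g\text{ and }w_h\ge\eta w_{g+1}\big).$$

A *marking* is a vector $\mathbf c\in[0,1]^N$ with at most $s$ nonzero entries. It defines new ratios and weights
$$\rho_g^{\mathbf c}=\max\Big\{\rho_g,\ \eta,\ 1-\max_{h\text{ near }g}c_h\Big\},\qquad w_e^{\mathbf c}=\prod_{g<e}\rho_g^{\mathbf c}.$$
For $e<f$, put
$$K^{\mathbf c}_{fe}=M_{fe},\qquad K^{\mathbf c}_{ef}=-\frac{w_f^{\mathbf c}}{w_e^{\mathbf c}}M_{fe},\qquad U^{\mathbf c}_{ef}=\frac{H_{ef}}{w_e}\max_{e\le h\le f}c_h.$$
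All other entries of $K^{\mathbf c}$ and $U^{\mathbf c}$ are zero. The *flattened game* is $M^{\mathbf c}=K^{\mathbf c}+U^{\mathbf c}$.

We have $\|K^{\mathbf c}\|_{\max}\le1$ and $\|U^{\mathbf c}\|_{\max}\le2$. Moreover, $M^{\mathbf c}_{ef}=M_{ef}$ for $e\ge f$. Since $w_e^{\mathbf c}K^{\mathbf c}_{ef}=-w_f^{\mathbf c}K^{\mathbf c}_{fe}$,
$$\sum_e w_e^{\mathbf c}z_e(K^{\mathbf c}\mathbf z)_e=0\quad\text{for all }\mathbf z.\tag{1}$$

**Lemma 3.** *For all markings $\mathbf c,\mathbf c'$:*

*(a) $\eta^{4s}\le w_e^{\mathbf c}\le1$ for every $e$.*

*(b) $\operatorname{rank}U^{\mathbf c}\le2rs$.*

*(c) If $e<f$ and $c_h=1$ for some $h$ with $e\le h\le f$, then $|M^{\mathbf c}_{ef}-M_{ef}|\le\eta$.*

*(d) $\|M^{\mathbf c}-M^{\mathbf c'}\|_{\max}\le(N+1)\|\mathbf c-\mathbf c'\|_\infty$.*

*Proof.* (a) All new ratios are at most one, and $\rho_g^{\mathbf c}=1$ unless $g$ is near some $h$ with $c_h>0$. Fix such an $h$. The gaps $g\ge h$ near $h$, if there are any, form an interval $h,\dots,g^*$, and
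$$\prod_{g=h}^{g^*}\rho_g^{\mathbf c}\ge\frac{w_{g^*}}{w_h}\,\eta\ge\eta^2.$$
By symmetry, the gaps $g<h$ near $h$ also have product at least $\eta^2$. There are at most $s$ choices of $h$.

(b) For a row $e$, let $h$ be the first label with $h\ge e$ and $c_h>0$. If there is none, the row is zero. Otherwise, put $\phi_h(f)=\max_{h\le l\le f}c_l$ for $f\ge h$, and $\phi_h(f)=0$ for $f<h$. Since $H_{ee}=0$, we have $U^{\mathbf c}_{ef}=H_{ef}\phi_h(f)/w_e$ for all $f$. The rows with the same $h$ therefore span at most $2r$ dimensions.

(c) On gaps near $h$ we have $\rho_g^{\mathbf c}=\max\{\rho_g,\eta\}$. We claim that
$$w_f^{\mathbf c}/w_h^{\mathbf c}\le\max\{w_f/w_h,\eta\}.$$
If $w_f\ge\eta w_h$, then all gaps between $h$ and $f$ are near $h$ and have $\rho_g\ge\eta$, so their ratios are unchanged. Otherwise, let $f'\le f$ be the first label with $w_{f'}<\eta w_h$. The gaps between $h$ and $f'$ are near $h$. The product of their new ratios either has a factor $\eta$ or equals $w_{f'}/w_h$. In both cases it is at most $\eta$, which proves the claim.

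Symmetrically, $w_h^{\mathbf c}/w_e^{\mathbf c}\le\max\{w_h/w_e,\eta\}$. Multiplying the two bounds and using $\rho_g^{\mathbf c}\ge\rho_g$ gives
$$w_f/w_e\le w_f^{\mathbf c}/w_e^{\mathbf c}\le\max\{w_f/w_e,\eta\}.$$
The assertion follows because $M^{\mathbf c}_{ef}-M_{ef}=(w_f/w_e-w_f^{\mathbf c}/w_e^{\mathbf c})M_{fe}$.

(d) Each $\rho_g^{\mathbf c}$ is $1$-Lipschitz in $\mathbf c$, and $w_f^{\mathbf c}/w_e^{\mathbf c}$ is a product of at most $N-1$ such numbers in $(0,1]$. Each entry of $U^{\mathbf c}$ is $2$-Lipschitz. ∎

The flattened game need not be close to $M$ in max norm. The next lemma shows that some flattened game is close to $M$ *at one of its own exact equilibria*.

**Lemma 4.** *There are a marking $\mathbf c^*$ and an NE $\mathbf z^*$ of the game $M^{\mathbf c^*}$ such that $\|(M^{\mathbf c^*}-M)\mathbf z^*\|_\infty\le5\eta$.*

*Proof.* For $\mathbf z\in\Delta$, let $F_h=\sum_{e\le h}(z_e+1/N)$ and $I_h=[F_{h-1},F_h]$. These intervals cover $[0,3]$, have disjoint interiors, and have length at least $1/N$. Define the continuous functions
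$$c_h(\mathbf z)=\big(1-N\operatorname{dist}(I_h,\eta\mathbb Z)\big)_+.$$
If $c_h(\mathbf z)>0$, then $I_h$ meets the open $1/N$-neighborhood of one of the $3T+1$ multiples of $\eta$ in $[0,3]$. Each such neighborhood meets at most three of the intervals. Hence $\mathbf c(\mathbf z)$ is a marking.

Let $\Pi$ be the Euclidean projection onto $\Delta$. By Lemma 3(d), the map $\mathbf z\mapsto\Pi(\mathbf z+M^{\mathbf c(\mathbf z)}\mathbf z)$ is continuous. Brouwer's theorem gives a fixed point $\mathbf z^*$, and we put $\mathbf c^*=\mathbf c(\mathbf z^*)$. Then $(\mathbf z-\mathbf z^*)^{\mathsf T}M^{\mathbf c^*}\mathbf z^*\le0$ for all $\mathbf z\in\Delta$, so $\mathbf z^*$ is an NE of $M^{\mathbf c^*}$.

Fix a row $e$. Consider the labels $f>e$ such that $c_h^*<1$ for all $h$ with $e\le h\le f$. They are consecutive, and the union of their intervals contains no multiple of $\eta$. Their total mass under $\mathbf z^*$ is therefore at most $\eta$. On these labels $|M^{\mathbf c^*}_{ef}-M_{ef}|\le4$. On the other labels the difference is zero if $f\le e$, and at most $\eta$ by Lemma 3(c) if $f>e$. The total error in row $e$ is at most $4\eta+\eta$. ∎

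### 3.2 Algorithmic Implementation

As in [2, 14], we guess the contribution of the low rank part and solve a linear program. Put
$$\delta=\eta^{4s+2}/10,\qquad Q=(N+1)/\delta.$$

For each rational marking $\mathbf c$ we need a finite set $\mathcal N_{\mathbf c}$ that contains a point within $\delta$ of $U^{\mathbf c}\mathbf z$, in $\ell_\infty$ norm, for every $\mathbf z\in\Delta$. Let $d=\operatorname{rank}U^{\mathbf c}$. If $d=0$, take $\mathcal N_{\mathbf c}=\{\mathbf 0\}$.

Otherwise, we use the barycentric spanner construction of [4]. Start with $d$ independent columns. While some column has a coefficient of absolute value above $2$ in this basis, exchange it with the corresponding basis column. Each exchange more than doubles the absolute determinant on $d$ fixed independent rows, so the process stops in polynomial time.

Every $U^{\mathbf c}\mathbf z$ now has coefficients in $[-4,4]$ in this basis. Let $\mathcal N_{\mathbf c}$ consist of the combinations whose coefficients are multiples of $\delta/d$ in that interval. Since $\|U^{\mathbf c}\|_{\max}\le2$, this set has the required property. Its size is $(8d/\delta+1)^d$.

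Given $\mathbf c$, a vector $\boldsymbol\lambda\in\mathcal N_{\mathbf c}$ and numbers $\pi_1,\pi_2$, write
$$\sigma_e(\mathbf z)=\pi_{o(e)}-\lambda_e-(K^{\mathbf c}\mathbf z)_e.$$
Consider the following constraints on $\mathbf z\in\Delta$:
$$\sigma_e(\mathbf z)\ge0\ \text{ for all }e,\qquad\sum_ew_e^{\mathbf c}z_e\sigma_e(\mathbf z)\le10\delta,\qquad\|K^{\mathbf c}\mathbf z+\boldsymbol\lambda-M\mathbf z\|_\infty\le6\eta.\tag{LP}$$
By (1), the middle constraint is linear in $\mathbf z$.

**Algorithm 1.** Computing an $\varepsilon$-WSNE from a weighting.

1. Enumerate the markings $\mathbf c$ whose entries are multiples of $1/Q$, the vectors $\boldsymbol\lambda\in\mathcal N_{\mathbf c}$, and the numbers $\pi_1,\pi_2\in\delta\mathbb Z\cap[-4,4]$.
2. Stop at the first choice for which (LP) has a solution $\mathbf z$.
3. Delete the labels with $\sigma_e(\mathbf z)>\eta$, renormalize both strategies, and return the result.

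*Proof of Theorem 1.* We first show that some choice is feasible. Take $\mathbf c^*,\mathbf z^*$ from Lemma 4. Round $\mathbf c^*$ down to multiples of $1/Q$ to obtain a marking $\mathbf c$, and choose $\boldsymbol\lambda\in\mathcal N_{\mathbf c}$ within $\delta$ of $U^{\mathbf c}\mathbf z^*$. By Lemma 3(d),
$$\|K^{\mathbf c}\mathbf z^*+\boldsymbol\lambda-M^{\mathbf c^*}\mathbf z^*\|_\infty\le2\delta.$$
Let $\pi_t^*\in[-3,3]$ be player $t$'s payoff at $\mathbf z^*$ in the game $M^{\mathbf c^*}$. Choose $\pi_t\in\delta\mathbb Z$ with $2\delta\le\pi_t-\pi_t^*\le3\delta$.

Then $\sigma_e(\mathbf z^*)\ge0$ for all $e$, and $\sigma_e(\mathbf z^*)\le5\delta$ when $z_e^*>0$. Since $w_e^{\mathbf c}\le1$ and $\sum_ez_e^*=2$, the second constraint holds at $\mathbf z^*$. The third holds because $5\eta+2\delta\le6\eta$.

Next, let $\mathbf z$ solve (LP) for any choice of the parameters. Lemma 3(a) gives
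$$\sum_ez_e\sigma_e(\mathbf z)\le10\delta\eta^{-4s}=\eta^2.$$
So Step 3 deletes mass at most $\eta$. By Lemma 1 and the third constraint, the output $\mathbf z'$ satisfies
$$\big|(M\mathbf z')_e-\pi_{o(e)}+\sigma_e(\mathbf z)\big|\le8\eta\quad\text{for all }e.$$
Every label of player $t$ thus earns at most $\pi_t+8\eta$, and every label that she plays earns at least $\pi_t-9\eta$. The output is a $17\eta$-WSNE, and $17\eta\le\varepsilon$.

Finally, $1/\delta=T^{O(T)}$. There are at most $(N(Q+1))^s=N^{O(T)}T^{O(T^2)}$ markings to try. By Lemma 3(b), each has $(rT)^{O(rT^2)}$ choices of $(\boldsymbol\lambda,\pi_1,\pi_2)$. Each linear program has size polynomial in $L$, $r$ and $T$. ∎

## 4 An Algorithm to Compute a Weighting

We now remove the assumption that a weighting is known. Finding one is a polynomial system in $N$ unknowns. We reduce it to questions in a fixed number of variables, linked by a 2-SAT formula.

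We use cylindrical algebraic decomposition [8], [5, Ch. 11] in the following form. Fix $d$, and take finitely many rational polynomials in $(\boldsymbol\theta,t)\in\mathbb R^d\times\mathbb R$. Then $\mathbb R^d$ splits into cells such that the set of sign vectors attained on the line $\{\boldsymbol\theta\}\times\mathbb R$ depends only on the cell of $\boldsymbol\theta$. One can compute a sample $\boldsymbol\theta$ in each cell, the sign vectors above it, and a sample $t$ for each of them. The samples are real algebraic. Their degrees and bit lengths, and the running time, are polynomial in the number, degrees and bit lengths of the polynomials.

**Theorem 2.** *Fix $r$. Given a game and a rational $\zeta>0$, one can decide in polynomial time whether the game has an $r$-weighting. If it does, one can also compute in polynomial time a rational $A'$ with $\|A'-A\|_{\max}\le\zeta$ and a rational $r$-weighting of $(A',B)$.*

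*Proof.* **Step 1: A nonsingular submatrix.** The matrix $R=R(\mathbf w)$ has rank at most $r$ if and only if there are $I\subseteq S_1$ and $J\subseteq S_2$ with $|I|=|J|\le r$ such that $\det R_{I,J}\ne0$ and
$$P_{ij}:=\det R_{I\cup\{i\},J\cup\{j\}}=0\quad\text{for all }i\notin I,\ j\notin J.$$
The empty determinant is one. We try all pairs $(I,J)$.

Let $\boldsymbol\theta$ be the vector of the at most $2r$ weights indexed by $I\cup J$. In $P_{ij}$, the unknown $w_i$ occurs in only one row and $w_j$ in only one column. Therefore
$$P_{ij}=(w_i,1)\,G_{ij}(\boldsymbol\theta)\,(w_j,1)^{\mathsf T},$$
where $G_{ij}$ is a $2\times2$ matrix of polynomials of degree at most $r+1$.

Using a decomposition, we list the polynomially many sign patterns that the entries and determinants of the $G_{ij}$ can take, and we try each one. Call $\boldsymbol\theta$ *valid* if it is positive, has the chosen pattern, and satisfies $\det R_{I,J}\ne0$. In Steps 2–4, $\boldsymbol\theta$ is valid.

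**Step 2: Invertible $G_{ij}$.** In this case $P_{ij}=0$ says that $w_i$ and $w_j$ are related by an invertible linear fractional map. In either direction, its coefficients are entries of $G_{ij}$ up to sign.

Form the graph of these pairs on the strategies outside $I\cup J$. In each component $C$, choose a root and call its weight $t_C$. Composing the maps along a spanning tree shows that every solution satisfies
$$w_e=X_e(\boldsymbol\theta,t_C)/Y_e(\boldsymbol\theta,t_C)\quad\text{for }e\in C,$$
with nonzero denominator. Here $X_e$ and $Y_e$ are affine in $t_C$ and have degree $O(rN)$ in $\boldsymbol\theta$. They are computable in polynomial time, and the map $t_C\mapsto w_e$ is injective.

Call a value of $t_C$ *admissible* if $X_eY_e>0$ for all $e\in C$ and the equations of all edges of $C$ hold.

**Step 3: Singular $G_{ij}$.** If $G_{ij}=0$, the equation is vacuous. Otherwise $G_{ij}$ has rank one, and the sign pattern identifies a nonzero column $\mathbf a$ and a nonzero row $\mathbf b^{\mathsf T}$. Then $P_{ij}=0$ is equivalent to the clause
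$$(w_i,1)\mathbf a=0\quad\text{or}\quad(w_j,1)\mathbf b=0.$$
Call the two alternatives *atoms*. An atom holds for at most one value of its weight. It therefore holds for at most one admissible value of the corresponding $t_C$.

**Step 4: A 2-SAT formula.** These are implicational constraints of the kind studied in [9]. Introduce a Boolean variable for each atom, meaning that the atom is selected. Require at least one selected atom in each clause. For any two atoms on the same component, possibly equal, forbid selecting both if no admissible value satisfies both.

The vector $\boldsymbol\theta$ extends to a positive solution if and only if every component has an admissible value and this formula is satisfiable. Indeed, given a solution, select the atoms that are true. Conversely, take a satisfying selection. Each selected atom holds at exactly one admissible value, and any two on the same component share that value. Use it for $t_C$, and use any admissible value on the remaining components.

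**Step 5: Searching over $\boldsymbol\theta$.** Clear denominators, and write the same variable $t$ for every $t_C$. Validity, admissibility and the atoms become sign conditions on polynomially many polynomials in at most $2r+1$ variables. Compute a decomposition for them.

Each fact used in Step 4 concerns a single component. Hence the criterion of Step 4 depends only on the set of sign vectors above $\boldsymbol\theta$, and it suffices to test the samples. If no test succeeds for any $(I,J)$ and any pattern, there is no $r$-weighting.

If a test succeeds, we choose each $t_C$ among the samples above $\boldsymbol\theta$ and obtain an $r$-weighting $\mathbf w$. Each coordinate of $\mathbf w$ is a rational function of one sample point. So it is an algebraic number of polynomial degree and bit length.

**Step 6: Rounding.** It follows that all $w_e$ and $|\det R_{I,J}|$ lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. Let $\hat{\mathbf w}$ be a positive rational approximation of $\mathbf w$, and put $\hat R=R(\hat{\mathbf w})$. Define
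$$R^\circ=\hat R_{S_1,J}\,\hat R_{I,J}^{-1}\,\hat R_{I,S_2},\qquad a'_{ij}=(R^\circ_{ij}-\hat w_jb_{ij})/\hat w_i,$$
with $R^\circ=0$ if $I$ is empty. Since $\operatorname{rank}R^\circ\le r$, the vector $\hat{\mathbf w}$ is an $r$-weighting of $(A',B)$.

We have $a'_{ij}=a_{ij}$ if $i\in I$ or $j\in J$. Otherwise, the Schur complement formula gives
$$|a'_{ij}-a_{ij}|=\frac{|P_{ij}(\hat{\mathbf w})|}{\hat w_i\,|\det\hat R_{I,J}|}.$$
The polynomial $P_{ij}$ has degree at most $r+1$ and vanishes at $\mathbf w$. So polynomially many bits of precision make this error at most $\zeta$. ∎

**Theorem 3.** *Fix $k$. Given a normalized game of scaled rank at most $k$ and $\varepsilon\in(0,1/2]$, one can compute an $\varepsilon$-WSNE in time*
$$N^{O(1/\varepsilon)}\,(1/\varepsilon)^{O_k(1/\varepsilon^2)}\,L^{O_k(1)}.$$

*Proof.* By Lemma 2, we can apply Theorem 2 with $r=k+2$ and $\zeta=\varepsilon/4$. The resulting weighting is also one for the normalized game $(A'/2,B/2)$. Theorem 1 gives an $\varepsilon/4$-WSNE of that game. This is an $\varepsilon/2$-WSNE of $(A',B)$, and hence an $\varepsilon$-WSNE of $(A,B)$. ∎

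## 5 Hardness of Approximation at Scaled Rank Two

We now show that, for $k\ge2$, a running time polynomial in $1/\varepsilon$ would put PPAD in polynomial time.

**Definition 4.** A *two-feedback circuit* is a list of affine functions $\varphi_1,\dots,\varphi_\nu$ of $\mathbf x\in\mathbb R^\nu$. Their coefficients are integers. In each function, the absolute values of the coefficients, including the constant term, sum to at most $60$. For $g>2$, the function $\varphi_g$ depends only on $x_1,\dots,x_{g-1}$. A *solution* is a vector with $|x_g-[\varphi_g(\mathbf x)]|\le1/30$ for all $g$.

Theorem 5 in Appendix A shows that finding a solution is PPAD-hard. We encode the circuit in a triangular payoff matrix with two exceptional rows, in the spirit of Mehta's reduction for exact equilibria [18]. The scaling then lets us make the game almost an imitation game [17], which keeps the errors under control.

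**Theorem 4.** *For every fixed $\beta>0$, finding an $N^{-\beta}$-NE of a normalized game of scaled rank at most two is PPAD-complete, and so is finding an $N^{-\beta}$-WSNE. This holds even if rational $D_1,D_2,\mathbf u,\mathbf v$ that witness the rank bound are supplied.*

*Proof.* Membership in PPAD holds for all bimatrix games; see [7]. For hardness, take a two-feedback circuit and index each player's strategies by $0,\dots,2\nu$. Let $\bar\varphi_g(\mathbf q)$ be the linear form obtained from $\varphi_g$ by replacing each $x_f$ with $q_{2f}$ and multiplying the constant term by $q_0$. Define $A$ by
$$(A\mathbf q)_0=0,\qquad(A\mathbf q)_{2g-1}=q_0-\bar\varphi_g(\mathbf q)-q_{2g-1},\qquad(A\mathbf q)_{2g}=q_0-q_{2g-1}-q_{2g}.$$

Write $A=\Lambda+\Phi$, where $\Phi$ is the strictly upper triangular part. Only rows $1$ and $3$ of $\Phi$ can be nonzero. Put $\mu=10^8\nu$ and $D=\operatorname{diag}(1,\mu,\dots,\mu^{2\nu})$. Let $\mathbf u=(0,-1,\dots,-1)^{\mathsf T}$, let $\mathbf v$ be column $0$ of $A$, and set
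$$B=D^{-1}\big(\mathbf 1\mathbf u^{\mathsf T}+\mathbf v\mathbf 1^{\mathsf T}-\Lambda D\big).$$
All entries have polynomial bit length. Moreover,
$$AD+DB-\mathbf 1\mathbf u^{\mathsf T}-\mathbf v\mathbf 1^{\mathsf T}=\Phi D,$$
so the scaled rank is at most two.

The entries of $B$ are $b_{ij}=\mu^{-i}(u_j+a_{i0})-\mu^{j-i}\Lambda_{ij}$. Thus $b_{i0}=0$ for all $i$, and $b_{0j}=-1$ for $j\ge1$. We have $\Lambda_{ii}=-1$ for $i\ge1$ and $\|A\|_{\max}\le61$. So the remaining block of $B$ is within $123/\mu$ of the identity in max norm. With $\xi=10^{-5}/\nu$, this gives
$$|(B^{\mathsf T}\mathbf p)_j-(p_j-p_0)|\le\xi\quad\text{for all }j\text{ and all mixed strategies }\mathbf p.$$

Let $(\mathbf p,\mathbf q)$ be a $\xi$-WSNE. If $q_j>0$, then $p_j\ge\max_ip_i-3\xi>0$. Hence
$$q_j>0\implies(A\mathbf q)_j\ge\max_i(A\mathbf q)_i-\xi\ge-\xi.\tag{2}$$
It follows that $q_{2g}\le q_0+\xi$ for all $g$, and then that $q_{2g-1}\le61(q_0+\xi)$. Summing gives $1\le63\nu(q_0+\xi)$, so $q_0\ge1/(100\nu)$.

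We may now apply (2) with $j=0$, which gives $(A\mathbf q)_i\le\xi$ for all $i$. Together with (2), this yields
$$\big|q_{2g-1}-(q_0-\bar\varphi_g(\mathbf q))_+\big|\le\xi,\qquad\big|q_{2g}-(q_0-q_{2g-1})_+\big|\le\xi.$$
Put $x_g=q_{2g}/q_0$. Since $(1-(1-y)_+)_+=[y]$, we obtain
$$|x_g-[\varphi_g(\mathbf x)]|\le2\xi/q_0<1/30.$$
So $\mathbf x$ solves the circuit.

Finally, divide $A,B,\mathbf u,\mathbf v$ by $61$ to normalize the game. Duplicate column $0$, with its scale factor and its entry of $\mathbf u$, until $N^{-\beta}\le(\xi/305)^2$. This takes polynomially many copies and preserves the rank bound. Given an $N^{-\beta}$-NE, merge the copies and apply Lemma 1. The result is a $\xi$-WSNE of $(A,B)$. ∎

The number two in Theorem 4 cannot be lowered unless PPAD is solvable in polynomial time. A supplied rational scaling to rank one yields an exact NE by [1] and [19, Lemma 4(b)].

## 6 Conclusion

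In this paper, we determined how the diagonal scaling of [19] affects the approximability of normalized games of low rank. For every fixed $k\ge2$, games of scaled rank at most $k$ have a PTAS, and they have no FPTAS unless PPAD is solvable in polynomial time.

The constants in our algorithms are large, and we make no claim about practical performance. We leave open whether the exponent of $N$ in Theorem 3 can be made independent of $\varepsilon$.

## A An Auxiliary Result on Two-Feedback Circuits

Circuits with constant gate error are known to be PPAD-hard to solve [20, 11]. We need the further property that only two gates receive feedback.

We reduce from 2D-Brouwer, which is PPAD-complete [6]; see [18, Sect. 2.2] for this formulation. A Boolean circuit colors the points $(p_1,p_2)\in\{0,\dots,2^\ell-1\}^2$ with colors $0,1,2$. A boundary point has color $2$ if $p_2=0$, color $1$ if $p_1=0<p_2$, and color $0$ otherwise. The task is to find a unit square whose corners carry all three colors.

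The proof uses the sampling argument of [10]. It extracts bits by the folding method of analog-to-digital converters, which produces a Gray code. Gray codes are also used to confine uncertainty to one bit in [12].

In the reflected Gray code, the word $b_1\dots b_\ell$ encodes the integer whose $i$-th binary digit from the left is $b_1\oplus\dots\oplus b_i$. Thus $0\dots0$ encodes $0$, and $10\dots0$ encodes $2^\ell-1$. Two words that differ only in position $i$ encode consecutive integers if $i=\ell$ or if they continue with $10\dots0$ after position $i$.

**Theorem 5.** *Finding a solution of a two-feedback circuit is PPAD-hard.*

*Proof.* Let $\gamma=1/30$. We write $x\leftarrow\varphi$ for a gate with variable $x$ and function $\varphi$. In a solution, every variable lies in $[-\gamma,1+\gamma]$. The first two variables are $y_{1,1}$ and $y_{2,1}$, and we specify their functions last.

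**Folding.** For $t\in\{1,2\}$ and $1\le i<\ell$, add three gates with fresh variables:
$$a\leftarrow10y_{t,i}-1,\qquad b\leftarrow10y_{t,i}-8,\qquad y_{t,i+1}\leftarrow a-b.$$
In a solution, $y_{t,i+1}$ is within $3\gamma=0.1$ of $[10y_{t,i}-1]-[10y_{t,i}-8]$. Therefore
$$y_{t,i}\in[0.2,0.8]\implies y_{t,i+1}\ge0.9,\qquad y_{t,i}\notin(0.1,0.9)\implies y_{t,i+1}\le0.1.\tag{3}$$
So for each $t$, at most one $y_{t,i}$ lies in $[0.2,0.8]$. The value after it is at least $0.9$, and all later values are at most $0.1$.

**Reading.** Make twelve copies of a NAND circuit that decodes two Gray words and outputs the three indicators of the color of the resulting point. Copy $j\in\{1,\dots,12\}$ takes its input bits from gates with functions $36y_{t,i}-11-j$. A NAND gate with inputs $a,b$ uses the function $5-3a-3b$. If its inputs are within $\gamma$ of bits, then its output is within $\gamma$ of the correct bit. Call the three outputs $\chi_{j,0},\chi_{j,1},\chi_{j,2}$.

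Copy $j$ is *good* if no $y_{t,i}$ lies in the interval $\big(\frac{11+j}{36},\frac{12+j}{36}\big)$. A good copy reads a grid point and outputs its color indicators to within $\gamma$. The twelve intervals are disjoint subsets of $[0.2,0.8]$, so at least ten copies are good.

Two good copies can disagree on a bit only if its value $y_{t,i}$ lies in $[0.2,0.8]$. By (3), any later bits of that word are $10\dots0$. The points read by the good copies therefore differ by at most one in each coordinate, and they lie in a common unit square.

**Feedback.** For $t\in\{1,2\}$, set
$$y_{t,1}\leftarrow y_{t,1}+\Sigma_t,\qquad\Sigma_t=\sum_{j=1}^{12}(\chi_{j,t}-\chi_{j,0}).$$
The circuit now satisfies Definition 4 and has polynomial size. Let $n_c$ be the number of good copies that read color $c$. Then
$$|\Sigma_t-(n_t-n_0)|\le2+24\gamma=2.8.$$

Suppose that $n_t-n_0\ge4$. Then $\Sigma_t\ge1.2$, so $y_{t,1}\ge1-\gamma$. By (3), all good copies read $p_t=2^\ell-1$. Color $t$ does not occur on that side of the grid, which contradicts $n_t\ge4$.

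Suppose that $n_0-n_t\ge4$. Then $\Sigma_t\le-1.2$, so $y_{t,1}\le\gamma$, and all good copies read $p_t=0$. Color $0$ does not occur on that side, which contradicts $n_0\ge4$.

Hence $|n_1-n_0|\le3$ and $|n_2-n_0|\le3$. If one of the three counts were zero, their sum would be at most nine. Their sum is at least ten, so the unit square carries all three colors. ∎
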